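# STOCHASTIC EQUICONTINUITY UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper weakens the independence requirement in the stochastic equicontinuity theorems of Andrews (1993). Consider a countable class of functions whose envelope satisfies a Lindeberg condition. If its empirical process is stochastically equicontinuous for independent observations, it remains so when only subsets of size $k_T$ are independent. It suffices that $k_T$ be of the order of the uniform or bracketing entropy of the class at scale $\eta/\sqrt T$, for every $\eta>0$. No entropy integral is imposed, and $m$-dependence is allowed.

The key step is a comparison inequality. For even $k$, the expected maximum absolute value of $N$ centered sums of $k$-wise independent observations is at most a universal constant times $N^{1/k}$ times its value under independence. The paper also determines, up to constants, the order of independence needed in the worst case for classes with polynomial or polylogarithmic uniform entropy and an envelope with more than two moments.

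## 1. INTRODUCTION

This paper asks how much independence is needed for an empirical process to be stochastically equicontinuous. Theorem 1 of Andrews (1993) establishes this property for $m$-dependent triangular arrays under Pollard's entropy condition and a moment condition on the envelope. Its proof symmetrizes each of several subsamples and uses the joint independence of all observations in a subsample. Theorem 4 of the same paper is a companion result under Ossiander's bracketing condition.

We assume only that every $k_T$ observations that are separated by more than $m$ periods are independent. The joint law of larger sets is otherwise unrestricted. Such data need not be mixing, and a few observations may determine all the others, as happens with simulation draws generated from a small number of seeds.

The paper has three main results, all for countable classes of functions. The first transfers stochastic equicontinuity from independent arrays to the arrays just described. It requires a Lindeberg condition on the envelope and a lower bound on $k_T$ in terms of the entropy at scales of order $T^{-1/2}$. Under either of Andrews's entropy conditions, this lower bound is $o(T)$. The result also applies to classes for which both entropy integrals diverge.

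The second result is a finite sample inequality that compares the expected supremum of the process with that of its independent counterpart. For finite classes, it needs only integrability.

The third result concerns the size of $k_T$ when the envelope has more than two moments. For classes with uniform entropy at most $K\varepsilon^{-a}$, where $0<a<2$, the condition $k_T/T^{a/2}\to\infty$ is sufficient and, in the worst case, necessary. For entropy at most $K\log^b(e/\varepsilon)$, where $b>1$, the critical order is $(\log T)^{b-1}$.

Section 2 gives definitions and reviews earlier work. Section 3 states the first two results and gives examples. Section 4 states the third, and Section 5 concludes. Proofs are in the Appendix.

## 2. LIMITED INDEPENDENCE AND STOCHASTIC EQUICONTINUITY

### 2.1. Definitions

Let $\{W_{Tt}:t\le T,\ T\ge1\}$ be an array of random vectors, and write $W_t$ for $W_{Tt}$. Let $\mathcal M$ be a class of measurable real functions with a measurable envelope $F$. We take $\mathcal M$ to be countable throughout, so that all suprema are measurable. The empirical process is

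$$
\nu_T(f)=\frac1{\sqrt T}\sum_{t=1}^T\big(f(W_t)-Ef(W_t)\big). \tag{2.1}
$$

Its *independent version* $\tilde\nu_T$ is formed from mutually independent variables $\tilde W_1,\dots,\tilde W_T$, where $\tilde W_t$ has the law of $W_t$.

Given a pseudometric $\rho$ on $\mathcal M$, the sequence $\{\nu_T\}$ is *stochastically equicontinuous* if, for all $x>0$,

$$
\lim_{\delta\downarrow0}\limsup_{T\to\infty}P\Big(\sup_{\rho(f,f')<\delta}|\nu_T(f-f')|>x\Big)=0. \tag{2.2}
$$

**DEFINITION:** The variables $W_1,\dots,W_T$ are *$k$-wise $m$-dependent* if any $k$ or fewer of them whose dates are pairwise more than $m$ apart are mutually independent. When $m=0$, they are *$k$-wise independent*. An array is $k_T$-wise $m$-dependent if its $T$-th row has this property with $k=k_T$.

An $m$-dependent array has this property for every choice of $k_T$.

We use two measures of the size of $\mathcal M$. The *uniform cover number* $N(\varepsilon)$ is the supremum, over finitely supported probability measures $Q$, of the number of closed $L^2(Q)$ balls with radius $\varepsilon(QF^2)^{1/2}$ and centers in $\mathcal M$ needed to cover $\mathcal M$.

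The *bracketing number* $N^B(\varepsilon)$ is the least number of pairs $(a_j,b_j)$ such that every $f\in\mathcal M$ satisfies $|f-a_j|\le b_j$ for some $j$, and $Eb_j(W_t)\le\varepsilon$ for all $j,t,T$. Replacing $Eb_j$ by $(Eb_j^2)^{1/2}$ gives the larger number $N_2^B(\varepsilon)$ used by Andrews.

In this notation, the assumptions of Andrews (1993) are as follows.

- **A** (Pollard's condition): $\int_0^1(\log N(\varepsilon))^{1/2}d\varepsilon<\infty$.
- **B**: $\limsup_T T^{-1}\sum_tEF^{2+\zeta}(W_t)<\infty$ for some $\zeta>0$.
- **C**: The array is $m$-dependent.
- **D** (Ossiander's condition): $\int_0^1(\log N_2^B(\varepsilon))^{1/2}d\varepsilon<\infty$.

His Theorem 1, which builds on Pollard (1990), states that A, B, and C imply (2.2) with

$$
\rho(f,f')=\sup_T\Big(\frac1T\sum_{t=1}^TE(f-f')^2(W_t)\Big)^{1/2}. \tag{2.3}
$$

His Theorem 4, which builds on Ossiander (1987), states that B, C, and D imply (2.2) when the average in (2.3) is replaced by a maximum.

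### 2.2. Review of Earlier Results

Most later work replaces Assumption C by a mixing condition. Under absolute regularity, Arcones and Yu (1994) treat Vapnik–Červonenkis (VC) classes, Rio (1998) treats uniform entropy, and Doukhan, Massart, and Rio (1995) and Palm and Nagler (2025) treat bracketing. Under strong mixing, bracketing results include those of Andrews and Pollard (1994) and Dedecker, Kroll, Merlevède, and Wendler (2026). Limited independence does not imply mixing, nor does mixing imply limited independence. These theorems therefore neither contain ours nor follow from them.

The closest earlier results use moments. Schmidt, Siegel, and Srinivasan (1995) give tail bounds for one sum of $k$-wise independent variables, and Gradwohl and Yehudayoff (2007) add local dependence. Goodrich and Ramos (1997) apply such bounds to finite systems of sets. Braverman et al. (2017) and Narayanan (2018) use chaining under limited independence for processes of random walk type. Ben Hariz (2005) derives stochastic equicontinuity from a Rosenthal inequality and an integral condition on bracketing numbers.

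To my knowledge, no earlier result covers all classes that satisfy Pollard's condition under the orders of independence obtained here. Nor do I know of a comparison with the independent process that holds for an arbitrary finite class.

## 3. STOCHASTIC EQUICONTINUITY VIA COMPARISON

### 3.1. Main Results

**ASSUMPTION A\*:** *The independent version $\{\tilde\nu_T\}$ is stochastically equicontinuous under a pseudometric $\rho$.*

**ASSUMPTION B\*:** *$\limsup_TT^{-1}\sum_tEF^2(W_t)<\infty$, and for all $\eta>0$,*

$$
T^{-1}\sum_tEF^2(W_t)1\big(F(W_t)>\eta\sqrt T\big)\to0.
$$

**ASSUMPTION C\*:** *The array is $k_T$-wise $m$-dependent, where $m$ is fixed, $k_T\ge2$ for large $T$, and*

$$
\sup_{\eta>0}\ \limsup_{T\to\infty}\ \frac{\log\min\{N(\eta/\sqrt T),\,N^B(\eta/\sqrt T)\}}{k_T}<\infty. \tag{3.1}
$$

**THEOREM 1:** *Under Assumptions A\*–C\*, $\{\nu_T\}$ is stochastically equicontinuous under $\rho$. Moreover,*

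$$
\lim_{\delta\downarrow0}\limsup_{T\to\infty}E\sup_{\rho(f,f')<\delta}|\nu_T(f-f')|=0.
$$

**COROLLARY 1:** *For countable classes, Theorems 1 and 4 of Andrews (1993) hold with Assumption C replaced by Assumption C\*. Under Assumption A or D, (3.1) holds for some sequence $k_T=o(T)$.*

**COROLLARY 2:** *Suppose that every $W_t$ has law $P$, that $PF^2<\infty$, and that $\mathcal M$ is a $P$-Donsker class. If Assumption C\* holds with $m=0$ and $k_T\to\infty$, then $\nu_T$ converges weakly to the same Gaussian process as $\tilde\nu_T$.*

**COMMENTS:** 1. The independent version is itself $k_T$-wise $m$-dependent. Hence Assumption A\* is necessary if the conclusion is to hold for all such arrays with the given marginals.

2. If $N(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$, then (3.1) holds when $\liminf k_T/\log T>0$. If either entropy is $O(\varepsilon^{-a})$, it holds when $k_T/T^{a/2}\to\infty$.

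3. The condition $k_T\to\infty$ cannot be dropped from Corollary 2, even for a single function. See Bradley and Pruss (2009).

Theorem 1 is derived from the following inequalities, in which $C$ is a universal constant.

**THEOREM 2:** *Let $k\ge2$ be even, let $W_1,\dots,W_T$ be $k$-wise $m$-dependent, and let $EF(W_t)<\infty$ for all $t$. Put*

$$
R=E\sup_{f\in\mathcal M}|\nu_T(f)|,\qquad \tilde R=E\sup_{f\in\mathcal M}|\tilde\nu_T(f)|.
$$

*(a) If $\mathcal M$ has $N$ elements, then*

$$
R\le C(m+1)N^{1/k}\tilde R. \tag{3.2}
$$

*(b) If $\sigma^2=T^{-1}\sum_tEF^2(W_t)$ and $N(\varepsilon)$ are finite, then*

$$
R\le C(m+1)N(\varepsilon)^{2/k}\big(\tilde R+\sigma\varepsilon\sqrt T\big).
$$

*(c) If $N^B(\varepsilon)$ is finite, then*

$$
R\le C(m+1)N^B(\varepsilon)^{1/k}\big(\tilde R+\varepsilon\sqrt T\big).
$$

**COMMENTS:** 1. When $m=0$ and $k\ge\log N$, part (a) loses only a universal constant, whatever the relations among the functions. The usual combination of a moment bound and a union bound contains the term $(\log N)^{1/2}$ times the largest standard deviation. That term diverges on the fine nets needed for Theorem 1.

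2. The proof of (a) uses two published theorems. A decomposition theorem in Talagrand (2021), which rests on Bednorz and Latała (2014) and Bednorz and Martynek (2022), splits the process into a part controlled by chaining and a part controlled by absolute values. The first part is transferred through moments, in the manner of Talagrand's subgaussian comparison theorem. For the second, the theorem of Park and Pham (2024) shows that large values can be detected from sets of at most $k$ observations.

3. Part (b) needs a further argument, because a net for the population law need not approximate the class on the sample. We adapt the resampling idea of Clarkson and Shor (1989) and apply it to $k$ observations at a time.

4. The exponent in (3.2) cannot be lowered. For $T=2^r-1>k$, there are $k$-wise independent uniform signs supported on at most $2(T+1)^{k/2}$ vectors (Alon, Babai, and Itai (1986)). Let $W_t$ consist of $t$ and the $t$-th sign. For each vector $a$ in the support, take $f_a(t,w)=a_tw$. Then $R=\sqrt T$, whereas $\tilde R\le(2\log 2N)^{1/2}$.

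### 3.2. Examples

**EXAMPLE 1: Simulation from few seeds.** Let $\xi_0,\dots,\xi_{k-1}$ be independent and uniform on a unit cube, and set

$$
U_t=\xi_0+t\xi_1+\dots+t^{k-1}\xi_{k-1}\pmod 1.
$$

At $k$ distinct dates, the coefficients form a nonsingular integer matrix. Such a matrix preserves the uniform law on the torus, so the $U_t$ are $k$-wise independent. Their $k$-th differences vanish modulo one, so the first $k$ draws determine the rest.

Append these draws to an independent iid data set, as in the method of simulated moments. For any countable class with polynomial uniform cover numbers and a square integrable envelope, Corollary 2 shows that $k_T=\lceil\log T\rceil$ seeds give the same limit process as $T$ independent draws.

**EXAMPLE 2: Nonparametric quantile restrictions.** Let $f(y,x)=1(y\le\tau(x))$, where $\tau$ ranges over a countable subset of a Hölder ball of smoothness $q>d$ on $[0,1]^d$. Suppose the conditional densities of $Y_t$ given $X_t$ are uniformly bounded. Nets for $\tau$ in the supremum norm give

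$$
\log N^B(\varepsilon)=O(\varepsilon^{-d/q}),\qquad \log N^B_2(\varepsilon)=O(\varepsilon^{-2d/q}).
$$

Corollary 1 applies if $k_T/T^{d/(2q)}\to\infty$.

**EXAMPLE 3: Divergent entropy integrals.** Let $W_t$ be uniform on $[0,1]$, and let $r_j$ be the Rademacher functions. Let $\mathcal M$ consist of zero and the functions $r_j/(\log j\,\log\log j)^{1/2}$ for $j\ge16$, with $F=1$. Hoeffding's inequality and a union bound show that this class is Donsker. Both $\log N(\varepsilon)$ and $\log N_2^B(\varepsilon)$ have order $\varepsilon^{-2}/\log(1/\varepsilon)$, so Assumptions A and D fail. Corollary 2 applies if $k_T(\log T)/T\to\infty$.

## 4. THE REQUIRED ORDER OF INDEPENDENCE

In this section $\rho$ is given by (2.3), $K>0$ is fixed, and entropy bounds are imposed for all $\varepsilon\in(0,1]$.

**THEOREM 3:** *(a) Let $0<a<2$, and let $k_T$ be positive integers. Stochastic equicontinuity holds for all classes with $\log N(\varepsilon)\le K\varepsilon^{-a}$ and all $k_T$-wise $m$-dependent arrays that satisfy Assumption B if and only if*

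$$
k_T/T^{a/2}\to\infty.
$$

*(b) Suppose Assumption B holds and $\log N(\varepsilon)\le K\log^b(e/\varepsilon)$ for some $b\ge1$. There is a constant $A=A(K,b,\zeta)$ such that $k_T$-wise $m$-dependence with $k_T\ge A(\log T)^{b-1}$ implies stochastic equicontinuity.*

*(c) Let $H\ge0$ be nonincreasing, with $\int_0^1H^{1/2}<\infty$ and $H(\varepsilon)/\log(1/\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. There are a class with $F=1$ and $\max\{N,N_2^B\}\le e^H$, and an array, for which stochastic equicontinuity fails, although for large $T$ the $T$-th row is $k_T$-wise independent with*

$$
k_T=\lfloor H(T^{-1/2})/(4\log T)\rfloor.
$$

**COMMENTS:** 1. Part (a) shows that (3.1) is exact for power bounds on the uniform entropy. Part (c) shows that the order $H(T^{-1/2})$ cannot be reduced by more than a logarithmic factor for any of the bounds $H$ it covers. For $b>1$, parts (b) and (c) identify $(\log T)^{b-1}$ as the critical order.

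2. The necessity statements concern the worst class with a given entropy bound. A particular class may need less independence.

## 5. CONCLUSION

For countable classes with a Lindeberg envelope, stochastic equicontinuity passes from independent observations to observations with limited independence. A sufficient order of independence is given by the entropy at scales of order $T^{-1/2}$. Thus results proved for independent data, including those for the classes catalogued by Andrews (1993), can be applied to arrays that satisfy no mixing condition.

## APPENDIX

The letter $C$ denotes a constant that may change from line to line. It is universal except in the proof of Theorem 3. We write $\Sigma(g)=\sqrt T\nu_T(g)$ and $\tilde\Sigma(g)=\sqrt T\tilde\nu_T(g)$, and we let $\bar P$ be the average of the laws of $W_1,\dots,W_T$.

We first state the two main results taken from the literature. For a finite pseudometric space $(\mathcal F,d)$, let

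$$
\gamma_\alpha(\mathcal F,d)=\inf\max_{f\in\mathcal F}\sum_{j\ge0}2^{j/\alpha}\operatorname{diam}_dA_j(f).
$$

The infimum is over *admissible* sequences, that is, nested partitions $\mathcal A_j$ with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$. Here $A_j(f)$ is the cell that contains $f$.

**DECOMPOSITION THEOREM** (Talagrand (2021, Theorem 11.10.3)): *Let $Z_1,\dots,Z_T$ be independent integrable random functions on a finite set $\mathcal F$. Let $S_0=E\max_f\sum_te_tZ_t(f)$, where the $e_t$ are independent uniform signs that are independent of the $Z_t$. Then $Z_t=Z_t^1+Z_t^2$, where each of the two sequences is independent and*

$$
\gamma_2(\mathcal F,d_2)+\gamma_1(\mathcal F,d_\infty)\le CS_0,\qquad E\max_f\sum_t|Z_t^2(f)|\le CS_0.
$$

*Here $d_2^2(f,f')=\sum_tE|Z_t^1(f)-Z_t^1(f')|^2$ and $d_\infty(f,f')=\max_t\|Z_t^1(f)-Z_t^1(f')\|_\infty$.*

**SELECTOR THEOREM** (Park and Pham (2024)): *There is a universal constant $L\ge2$ with the following property. Let $X$ be a finite set, let $\Lambda\subset[0,\infty)^X$, and put $\Phi(A)=\sup_{\lambda\in\Lambda}\sum_{x\in A}\lambda_x$. Let $X_p$ contain each point of $X$ independently with probability $p\in(0,1)$. If $E\Phi(X_p)\le S$, where $0<S<\infty$, then there is a family $\mathcal C$ of subsets of $X$ such that $\sum_{B\in\mathcal C}p^{|B|}\le1/2$ and every $A$ with $\Phi(A)\ge LS$ contains a member of $\mathcal C$.*

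We also use three standard facts.

*Moments.* Under $k$-wise independence, $\Sigma(g)$ and $\tilde\Sigma(g)$ have the same moments up to order $k$ for bounded $g$. For even $p\le k$ and $|g|\le\theta$, Bernstein's inequality therefore gives

$$
\|\Sigma(g)\|_p\le C\Big[\Big(p\sum_tEg^2(W_t)\Big)^{1/2}+p\theta\Big]. \tag{A.1}
$$

In particular, if $k$ is even and $N$ functions take values in $[0,\theta]$ and satisfy $\sum_tEg(W_t)\le a$, then

$$
E\max_g\sum_tg(W_t)\le CN^{1/k}(a+k\theta). \tag{A.2}
$$

*Absolute values.* Symmetrization and contraction (Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12)) give the Giné–Zinn inequality

$$
E\sup_g\sum_t|g(\tilde W_t)|\le5\sup_g\sum_tE|g(W_t)|+8E\sup_g|\tilde\Sigma(g)|. \tag{A.3}
$$

*Packing.* Let $Q$ be any finite measure with $QF^2\le1$. Then

$$
\text{a subset of $\mathcal M$ with pairwise $L^2(Q)$ distances above $2\varepsilon$ has at most $N(\varepsilon)$ elements.} \tag{A.4}
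$$

To see this, normalize $Q$. For finitely many functions, the strict inequalities $Q(f-f')^2>4\varepsilon^2QF^2$ persist for some empirical measure, by the law of large numbers. Each covering ball for that measure contains at most one of the functions.

**LEMMA A.1:** *Let $W_1,\dots,W_T$ be $k$-wise independent. Let $\mathcal G$ be a countable class of nonnegative functions, which may depend on $t$. Suppose $E\sup_g\sum_tg(\tilde W_t)\le S$, where $0<S<\infty$, and put $\theta=LS/k$. Then*

$$
E\sup_g\sum_tg(W_t)1\big(g(W_t)\ge\theta\big)\le(2L+2)S.
$$

**PROOF OF LEMMA A.1:** Let $G_t=\sup_gg(\tilde W_t)$. By Markov's inequality, $P(\max_tG_t\le LS)\ge1/2$. Independence then gives

$$
\tfrac12\sum_tEG_t1(G_t>LS)\le\sum_tEG_t1\Big(G_t>LS,\ \max_{s\ne t}G_s\le LS\Big)\le E\max_tG_t\le S.
$$

The left side depends only on the marginals. Hence values above $LS$ contribute at most $2S$. It remains to prove that

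$$
E\sup_g\sum_tg(W_t)\le2LS \tag{A.5}
$$

when all functions take values in $\{0\}\cup[\theta,LS]$.

By monotone convergence, we may take $\mathcal G$ finite. Round the positive values down to a fine finite grid that contains $\theta$. Using independent auxiliary randomization at each date, write the vector $(g(W_t))_g$ as a step function of a uniform variable $U_t$ on $[0,1)$. The $U_t$ are $k$-wise independent. Set the step function to zero on each interval $[i/M,(i+1)/M)$ that contains a jump.

These changes only lower the functions. They alter the left side of (A.5) by an arbitrarily small amount when the grid is fine and $M$ is large. We may therefore assume that $W_t$ is uniform on $\{1,\dots,M\}$, with $M\ge2$, and write the functions as $g(t,w)$.

Take $X=\{1,\dots,T\}\times\{1,\dots,M\}$ and $p=1/M$. Let $\Lambda$ consist of the vectors $(g(t,w)1(w=a_t))_{(t,w)\in X}$, for $g\in\mathcal G$ and $a\in\{1,\dots,M\}^T$. Then

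$$
\Phi(A)=\max_g\sum_t\ \max_{w:(t,w)\in A}g(t,w),
$$

where an empty maximum is zero.

Fix all rows of $A$ except row $t$. Let $v_0$ be the value of $\Phi$ when that row is empty, and let $v_w\ge v_0$ be its value when the row is $\{w\}$. For a nonempty row, $\Phi$ is the largest of the corresponding $v_w$. If the entries of the row are selected independently with probability $1/M$, the mean of $\Phi$ is thus at most

$$
v_0+\frac1M\sum_w(v_w-v_0)=\frac1M\sum_wv_w.
$$

The right side is the mean when the row consists of one uniform point. Replacing the rows one at a time gives

$$
E\Phi(X_p)\le E\max_g\sum_tg(t,\tilde W_t)\le S.
$$

Let $\mathcal C$ be the family given by the selector theorem. Its members are nonempty. Let $V$ be the number of its members that have at most $k$ points and are contained in $\{(t,W_t):t\le T\}$. By $k$-wise independence, $EV\le1/2$.

Fix $g$. Divide the sample points at which $g>0$ into consecutive groups, closing a group as soon as its sum reaches $LS$. Each completed group has at most $k$ points, because $k\theta=LS$. It has sum at most $2LS$ and contains a member of $\mathcal C$. The groups are disjoint, so at most $V$ are completed. Therefore $\sum_tg(t,W_t)\le LS(2V+1)$ for all $g$, which proves (A.5). $\square$

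**LEMMA A.2:** *Let $W_1,\dots,W_T$ be $k$-wise independent, let $\bar PF^2\le1$, and let $N=N(\varepsilon)<\infty$. Suppose $\pi:\mathcal M\to\mathcal M$ takes at most $N$ values and $\bar P(f-\pi f)^2\le4\varepsilon^2$ for all $f$. Then, for all $\theta>0$,*

$$
E\sup_f\sum_t\big(|f-\pi f|(W_t)\wedge\theta\big)\le k\theta+CN^{2/k}T\varepsilon.
$$

**PROOF OF LEMMA A.2:** Put $\mathcal G=\{|f-\pi f|:f\in\mathcal M\}$ and $u=6\varepsilon$. Fix $\lambda\ge4u$, and let $\ell=\lfloor\lambda^2/(8u^2)\rfloor$. Then $\ell\ge\lambda^2/(16u^2)$, and $\bar P(g>\lambda/2)\le1/(2\ell)$ for all $g\in\mathcal G$.

Let $D$ be the set of $(w_1,\dots,w_k)$ such that $\max_iF^2(w_i)\le\ell$ and $\min_ig(w_i)>\lambda$ for some $g\in\mathcal G$. We first bound $\bar P^k(D)$.

Draw a $k\times\ell$ table of independent points with law $\bar P$. Call the table *regular* if the sum of $F^2$ over its entries is at most $s=k\lambda^2/u^2$. A *transversal* selects one entry from each row. Call it *isolated* if some $g\in\mathcal G$ exceeds $\lambda$ on the selected entries and is at most $\lambda/2$ on all the others.

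Condition on a first column that lies in $D$, and fix a corresponding $g$. With probability at least $(1-1/(2\ell))^{k(\ell-1)}\ge2^{-k}$, this $g$ is at most $\lambda/2$ on all other entries. Given that event, $F^2$ has mean at most 2 at each of those entries. Their sum is then at most $4k\ell$ with probability at least $1/2$. Since $5k\ell\le s$,

$$
P(\text{the table is regular and its first column is isolated})\ge2^{-k-1}\bar P^k(D). \tag{A.6}
$$

Next, fix a regular table, and let $Q$ put mass $1/s$ on each entry, so that $QF^2\le1$. Suppose two isolated transversals differ in more than $k/4$ rows. Their isolating functions $g=|f-\pi f|$ and $g'=|f'-\pi f'|$ differ by more than $\lambda/2$ at more than $k/2$ entries. Hence

$$
Q(g-g')^2>u^2/8>4\varepsilon^2.
$$

If $\pi f=\pi f'$, the same lower bound holds for $Q(f-f')^2$. By (A.4), a family of isolated transversals that pairwise differ in more than $k/4$ rows has at most $N^2$ members.

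At most $2^k\ell^{k/4}$ transversals differ from a given one in $k/4$ rows or fewer. Taking a maximal family of the above kind shows that a regular table has at most $N^22^k\ell^{k/4}$ isolated transversals. The probability in (A.6) is the same for each of the $\ell^k$ transversals, because the law of the table is invariant under permutations within rows. It is therefore at most $N^22^k\ell^{-3k/4}$, and

$$
\bar P^k(D)^{1/k}\le8N^{2/k}\ell^{-3/4}. \tag{A.7}
$$

Now let $Z(\lambda)=\sup_g\#\{t:g(W_t)>\lambda\}$. Define $Z'$ in the same way, counting only dates with $F^2(W_t)\le\ell$. Then $EZ(\lambda)\le EZ'+T/\ell$. At least $(Z'-k)_+^k$ ordered $k$-tuples of distinct dates give a point of $D$. By $k$-wise independence, the expected number of such tuples is at most $T^k\bar P^k(D)$. Jensen's inequality and (A.7) yield

$$
EZ(\lambda)\le k+CTN^{2/k}(u/\lambda)^{3/2}\qquad\text{for }\lambda\ge4u.
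$$

The supremum in the lemma is at most $\int_0^\theta Z(\lambda)d\lambda$. Use $Z(\lambda)\le T$ for $\lambda<4u$ and integrate. $\square$

**PROOF OF THEOREM 2:** Split the dates into residue classes modulo $m+1$. Each subsample is $k$-wise independent. By Jensen's inequality, the expected supremum of the centered independent sum over a subsample is at most that over the full sample. The product of the sample size and $\sigma$ also cannot increase on passing to a subsample. It therefore suffices to treat $m=0$. Put $\tilde S=\sqrt T\tilde R$.

*Part (a).* If $\tilde S=0$, every summand is almost surely constant and there is nothing to prove. Otherwise, adjoin the zero function to $\mathcal M$ and apply the decomposition theorem to $Z_t(f)=f(\tilde W_t)-Ef(W_t)$. Symmetrization gives $S_0\le2\tilde S$.

We may replace $Z_t^1$ and $Z_t^2$ by their conditional expectations given $\tilde W_t$. This does not increase $d_2$ or $d_\infty$. It preserves the bound on $Z^2$, by Jensen's inequality applied to mutually independent copies of the pairs $(\tilde W_t,Z_t^2)$. Subtracting the values at $f=0$ costs at most a factor of two in that bound. We obtain functions $f^1$ and $f^2$, which may depend on $t$ and vanish when $f=0$, such that

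$$
f(W_t)-Ef(W_t)=f^1(W_t)+f^2(W_t)\quad\text{a.s.}
$$

Thus $\Sigma(f)=\Sigma(f^1)+\Sigma(f^2)$.

Consider $f^1$ first. Intersect the partitions for $\gamma_2$ and $\gamma_1$ and shift their index by one. This gives an admissible sequence for which

$$
r_j(f)=2^{j/2}\operatorname{diam}_{d_2}A_j(f)+2^j\operatorname{diam}_{d_\infty}A_j(f)
$$

satisfies $\max_f\sum_jr_j(f)\le C\tilde S$. Choose a representative of each cell, and let $\pi_jf$ be that of $A_j(f)$, with $\pi_0f=0$. Write $Y(f)=\Sigma(f^1)$. By (A.1), there is a universal $C_0$ such that

$$
\|Y(f)-Y(f')\|_p\le C_0r_j(f) \tag{A.8}
$$

whenever $f'\in A_j(f)$ and $p\le\min\{k,2^{j+2}\}$ is even.

Define $J\ge0$ by $2^{J+1}\le k<2^{J+2}$. With $0/0=0$, put

$$
V_j=\max_f\frac{|Y(\pi_{j+1}f)-Y(\pi_jf)|}{C_0r_j(f)}\quad(j<J),\qquad
V_J=\max_f\frac{|Y(f)-Y(\pi_Jf)|}{C_0r_J(f)}.
$$

For $j<J$, the maximum involves at most $2^{2^{j+1}}$ distinct ratios. Apply (A.8) with $p=2^{j+2}$ to get $P(V_j>x)\le(\sqrt2/x)^{2^{j+2}}$. Summing over $j$ and integrating over $x\ge2$ gives $E\max_{j<J}V_j\le C$. Applying (A.8) with $p=k$ gives $EV_J\le(N+1)^{1/k}$. Summing along each chain now yields

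$$
E\max_f|\Sigma(f^1)|\le C\tilde S\,E\max_{j\le J}V_j\le CN^{1/k}\tilde S.
$$

For $f^2$, take $\mathcal G=\{|f^2|\}$. Lemma A.1 applies with $S=C\tilde S$ and $\theta=LS/k$. For every $g\in\mathcal G$,

$$
g\le g1(g\ge\theta)+(g\wedge\theta),\qquad\sum_tEg(W_t)\le S. \tag{A.9}
$$

Lemma A.1 controls the first term in (A.9), and (A.2) controls the second. Hence $E\max_f|\Sigma(f^2)|\le CN^{1/k}\tilde S$, which proves (a).

*Part (b).* The case $\sigma=0$ is trivial, so rescale to make $\sigma=1$. By (A.4), a maximal $2\varepsilon$-separated subset of $\mathcal M$ in $L^2(\bar P)$ provides a map $\pi$ as in Lemma A.2. Part (a) gives

$$
E\sup_f|\Sigma(\pi f)|\le CN(\varepsilon)^{1/k}\tilde S.
$$

Let $\mathcal G=\{|f-\pi f|\}$. Each $g\in\mathcal G$ has $\sum_tEg(W_t)\le2T\varepsilon$. By (A.3), Lemma A.1 applies with $S=10T\varepsilon+16\tilde S$. Use (A.9) with $\theta=LS/k$, bounding its first term by Lemma A.1 and its second by Lemma A.2. This gives

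$$
E\sup_f|\Sigma(f-\pi f)|\le CS+CN(\varepsilon)^{2/k}T\varepsilon,
$$

and (b) follows.

*Part (c).* Assign each function to a bracket that contains it. Let $\pi f$ be a fixed representative of the functions assigned to the same bracket as $f$. Then $|f-\pi f|\le2b_j$ for that bracket. Repeat the proof of (b), replacing Lemma A.2 by (A.2) applied to the functions $(2b_j)\wedge\theta$. $\square$

**PROOF OF THEOREM 1:** Let $\mathcal M_\delta=\{f-f':\rho(f,f')<\delta\}$, with envelope $2F$. Let $R_T(\delta)$ and $\tilde R_T(\delta)$ be the expected suprema of $|\nu_T|$ and $|\tilde\nu_T|$ over this class.

We use the Hoffmann-Jørgensen inequality (Ledoux and Talagrand (1991, Proposition 6.8)). For independent symmetric vectors $Y_t$, if $P(\|\sum_tY_t\|>x)\le1/24$, then

$$
E\Big\|\sum_tY_t\Big\|\le6x+6E\max_t\|Y_t\|.
$$

Apply it to the difference of two independent copies of $\tilde\nu_T$, with the supremum norm over $\mathcal M_\delta$. Assumption B\* gives $E\max_tF(\tilde W_t)/\sqrt T\to0$. Assumption A\* and Jensen's inequality then give

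$$
\lim_{\delta\downarrow0}\limsup_T\tilde R_T(\delta)=0. \tag{A.10}
$$

At radius $2\varepsilon$, the uniform cover number of $\mathcal M_\delta$ is at most $N(\varepsilon)^2$, and its bracketing number is at most $N^B(\varepsilon)^2$. Take $\varepsilon=\eta/\sqrt T$, and let $k\ge k_T/2$ be the largest even integer not exceeding $k_T$. Apply Theorem 2(b) or 2(c), according to which number is smaller.

Let $A_0$ be the left side of (3.1), and let $\bar\sigma^2$ be the upper limit in Assumption B\*. We obtain

$$
\limsup_TR_T(\delta)\le C(m+1)e^{8A_0}\Big[\limsup_T\tilde R_T(\delta)+(1+\bar\sigma)\eta\Big].
$$

Let $\eta\downarrow0$ and use (A.10). Markov's inequality then gives (2.2). $\square$

**PROOF OF COROLLARY 1:** Andrews's theorems, applied to the independent version, give Assumption A\*. Assumption B implies B\*. Hence Theorem 1 applies.

Under A or D, the relevant entropy $h$ is monotone and $h^{1/2}$ is integrable, so $h(\varepsilon)=o(\varepsilon^{-2})$. Thus $h(\eta_T/\sqrt T)=o(T)$ if $\eta_T\downarrow0$ slowly enough. The choice $k_T=2+\lceil h(\eta_T/\sqrt T)\rceil$ satisfies (3.1). $\square$

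**PROOF OF COROLLARY 2:** A Donsker class is totally bounded and satisfies Assumption A\* under the standard deviation pseudometric. Assumption B\* follows from $PF^2<\infty$. By Theorem 1, only finite dimensional convergence remains.

Let $g$ be a linear combination of members of $\mathcal M$, and put $g_y=g1(|g|\le y)$. Each fixed moment of $\nu_T(g_y)$ equals that of $\tilde\nu_T(g_y)$ for large $T$, and so converges to the corresponding normal moment. By pairwise independence, $E\nu_T(g-g_y)^2\le Pg^21(|g|>y)$. Let $y\to\infty$ and apply the Cramér–Wold device. $\square$

**PROOF OF THEOREM 3:** Sufficiency in (a) follows from Corollary 1.

*A construction.* Let $\mathbb T$ be an infinite set of integers $T\ge2$, and let $\eta\in(0,1]$. For $T\in\mathbb T$, choose a prime $q_T\in[T,2T]$. Let $\xi$ be a uniformly distributed polynomial of degree less than $k_T$ over the integers modulo $q_T$, and set $W_{Tt}=(T,t,\xi(t))$. By polynomial interpolation, this row is $k_T$-wise independent. For $T\notin\mathbb T$, set $W_{Tt}=0$.

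For each such polynomial $\psi$, let $f_{T,\psi}$ be $\eta T^{-1/2}$ times the indicator of $\{(T,t,\psi(t)):t\le T\}$. Let $\mathcal M$ consist of zero and all these functions, with $F=1$. Then $\rho(f_{T,\psi},0)\le\eta T^{-1/2}$. When $\psi$ is the realized value of $\xi$,

$$
\nu_T(f_{T,\psi})=\eta(1-1/q_T)\ge\eta/2.
$$

Stochastic equicontinuity therefore fails. It remains to bound the entropy. The zero function covers all $f_{T,\psi}$ with $T\ge(\eta/\varepsilon)^2$ within distance $\varepsilon$ in the supremum norm.

*Necessity in (a).* If $k_T/T^{a/2}$ does not diverge, choose $\mathbb T$ and $K'$ so that $k_T\le K'T^{a/2}$ on $\mathbb T$. For fixed $T$, the graphs have VC dimension at most $k_T$, because $k_T$ points determine a polynomial. By Haussler (1995), a class of indicators with VC dimension at most $d$, where $d\ge1$, has uniform cover number at most $(6/x)^{2d}$ at radius $x\le1$.

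For $T<(\eta/\varepsilon)^2$, put $x=\varepsilon\sqrt T/\eta$. The logarithm of the cover number of $\{f_{T,\psi}\}_\psi$ at radius $\varepsilon$ is at most

$$
2K'(\eta/\varepsilon)^ax^a\log(6/x)\le C(\eta/\varepsilon)^a.
$$

There are fewer than $(\eta/\varepsilon)^2$ such values of $T$. Thus $\log N(\varepsilon)\le C(\eta/\varepsilon)^a$, where $C$ depends only on $a$ and $K'$. Choose $\eta$ so that $C\eta^a\le K$.

*Part (c).* Take $\eta=1$ and $\mathbb T=\{T\ge T_0\}$. Choose $T_0\ge2$ so that $H(\varepsilon)\ge8\log(1/\varepsilon)$ for $\varepsilon\le T_0^{-1/2}$. Then $k_T\ge1$ on $\mathbb T$, and the number of polynomials is at most

$$
T^{2k_T}\le\exp\big(H(T^{-1/2})/2\big).
$$

For $\varepsilon\ge T_0^{-1/2}$, one ball covers $\mathcal M$ in the supremum norm. For smaller $\varepsilon$, at most $\varepsilon^{-2}e^{H(\varepsilon)/2}\le e^{H(\varepsilon)}$ balls are needed. These covers bound both $N$ and $N_2^B$.

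*Part (b).* We may assume $\zeta\le1$ and, after rescaling, $\bar PF^{2+\zeta}\le1$ for large $T$. Put

$$
\mathcal D_\delta=\{f-f':\bar P(f-f')^2\le\delta^2\},\qquad \tilde\omega(\delta)=E\sup_{g\in\mathcal D_\delta}|\tilde\nu_T(g)|.
$$

Let $P_T$ be the empirical measure of the independent version. Write $r^2=\sup_{g\in\mathcal D_\delta}P_Tg^2$ and $s^2=P_TF^2$. Since $\log N(\varepsilon)\le C/\varepsilon$, symmetrization and Dudley's entropy bound give

$$
\tilde\omega(\delta)\le CE\int_0^r(s/x)^{1/2}dx\le C(Er^2)^{1/4}\le C.
$$

By (A.3), $E\sup_{g\in\mathcal D_\delta}P_T|g|\le C(\delta+T^{-1/2})$. Splitting according to whether $F\le y$ gives

$$
Er^2\le Cy(\delta+T^{-1/2})+4y^{-\zeta}.
$$

Take $y=(\delta+T^{-1/2})^{-1/2}$. With $J=\lceil\log_2T\rceil$ and $\gamma=\zeta/16$, it follows that

$$
\tilde\omega(3\cdot2^{-j})\le C2^{-\gamma j}\qquad\text{for }1\le j\le J. \tag{A.11}
$$

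By (A.4), there are maps $\pi_j:\mathcal M\to\mathcal M$ with at most $N_j=N(2^{-j-1})$ values such that $f-\pi_jf\in\mathcal D_{2^{-j}}$. Let $k$ be the largest even integer not exceeding $k_T$. For $1\le j\le J$, we have $\log N_{j+1}\le K4^bjJ^{b-1}$. Hence a sufficiently large $A=A(K,b,\zeta)$ ensures that $k\ge2$ and

$$
N_{j+1}^{4/k}\le2^{\gamma j/2}\qquad\text{for }1\le j\le J. \tag{A.12}
$$

Fix $i\ge1$, and take $T$ large enough that $J>i$. Each $f-f'\in\mathcal D_{2^{-i}}$ equals $\pi_if-\pi_if'$, plus

$$
\sum_{j=i}^{J-1}(\pi_{j+1}f-\pi_jf)+(f-\pi_Jf),
$$

minus the same expression for $f'$. The increments at level $j$ range over at most $N_{j+1}^2$ elements of $\mathcal D_{3\cdot2^{-j}}$. The same holds for $\pi_if-\pi_if'$ with $j=i$. Apply Theorem 2(a) to these terms.

The remainders lie in $\mathcal D_{2^{-J}}$, whose uniform cover number at radius $2^{-J}$, for the envelope $2F$, is at most $N_J^2$. Apply Theorem 2(b) to them. By (A.11) and (A.12),

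$$
E\sup_{g\in\mathcal D_{2^{-i}}}|\nu_T(g)|\le C(m+1)\Big[\sum_{j\ge i}2^{-\gamma j/2}+T^{(\gamma-1)/2}\Big].
$$

Let $T\to\infty$ and then $i\to\infty$. Since $\rho$ dominates the $L^2(\bar P)$ distance, (2.2) follows. $\square$
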